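# Counting Sample Sizes: Short Proofs for Stable Matching Repair with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The time needed to recertify a stable matching depends on which observations survive an update and on how many new ones can be collected in parallel. Sun, Mao, Jiang, Xiao and Liu (2026) determine this time to first order on priority-star markets with unknown gaps, retained histories and delayed reports. We give a shorter proof of their theorem for the same algorithm under the same hypotheses. Both directions follow from one fact: the test statistic is atypical at only finitely many sample sizes in expectation. The lower bound then becomes a finite sum over binary words, and the upper bound becomes a counting argument. Hoeffding's inequality is the only probabilistic result we quote. We also reprove their sharp residual-load bound, with coefficient $c_b<1.607$, from a single convexity inequality.

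## 1 Introduction

When utilities in a two-sided market change, a platform has to collect fresh evidence before it can trust a new allocation. Some old observations remain valid, each participant supports one evaluation per round, and results may arrive late. Sun et al. (2026) prove two sharp theorems about this problem. The *priority-star theorem* identifies the optimal expected certification time on a structured class of markets, and it is our main subject. The *residual-load theorem* bounds the cost of a doubling schedule on any market. We prove both in full, without invoking any lemma of that paper.

**Where the difficulty lies.** A candidate whose mean has divergence $k$ from a known threshold needs about $\log(1/\delta)/k$ samples. The certification time, however, is a maximum of sums of random test lengths, each reduced by a history. A wrong decision can also trigger additional tests. The original proof handles these effects with almost-sure limits, second moments, uniform integrability and the Cauchy–Schwarz inequality. Its lower bound uses a separate relative-entropy argument for stopped transcripts. This suggests a question: *can one fixed-sample estimate do all of this work?*

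First, we bound each test length, on every path, by a deterministic quota plus the number of atypical sample sizes. That number has finite mean and does not depend on $\delta$. Histories, maxima and wrong decisions then act only on deterministic quantities.

Second, the same estimate gives the lower bound. A procedure that stops within a smaller quota has read only a fixed number of bits from that candidate. Two likelihoods can be compared on those bits directly.

Third, both branches of the residual-load bound follow from comparing two chords of the convex function $z\mapsto[z-m]_+$.

## 2 Related work

The model, the algorithms and both theorems are due to Sun et al. (2026), and we know of no proof other than theirs. We keep several of their elementary steps: the description of the stable matching, the union bound for wrong signs, the accounting of delays and lifetimes, and the stars that show sharpness. Agrawal et al. (2023) credit historical samples in best-arm identification.

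Summability of deviation probabilities is the *complete convergence* of Hsu and Robbins (1947). Fellouris and Tartakovsky (2016) and Xing and Fellouris (2023) use it to prove first-order optimality of sequential tests, and theirs are the closest methods to ours. Counting exceptional sample sizes is standard in the analysis of index policies (Cappé et al., 2013; Lattimore and Szepesvári, 2020).

Truncating a likelihood ratio is the device of Stein's lemma and of Lai and Robbins (1985). We use it where Sun et al. use the relative-entropy method of Kaufmann et al. (2016). Representing a run by a table of rewards is also standard (Lattimore and Szepesvári, 2020; Degenne and Serré, 2026). Our contribution is to combine these devices so that one estimate serves both directions and no limit theorem for stopping times is needed.

## 3 Problem formulation

Requesters and providers are joined by a finite bipartite graph $E$. Providers have public strict priorities, and requesters rank providers by mean reward. The target is the requester-optimal stable matching (Gale and Shapley, 1962).

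**Assumption 1 (Capacity and delay).** The edges evaluated in a round form a matching, and each issues one observation. An observation issued on $e$ in round $t$ is reported by the end of round $t+d_e$, where $d_e\le d$. Delays may depend on rewards. Pending observations use no capacity.

**Assumption 2 (Announced invalidations).** Means are constant within each epoch $h$. At its start, a set containing all changed edges is announced, and only their observations are discarded. A *lifetime* $g$ of an edge runs from one such reset to the next.

A repair takes $\tau^{\rm cert}$ rounds to output a matching. It is ready at the first time $\tau^{\rm ready}\ge\tau^{\rm cert}$ when all its reports have arrived. The *endpoint load* of $x\in[0,\infty)^E$ is

$$\mathsf L(x)=\max_v\sum_{e\ni v}x_e .$$

This functional is monotone and positively homogeneous. Write $\Delta_E=\mathsf L(\mathbf 1_E)$ for the maximum degree.

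## 4 Certificates and standard tools

The first $n$ observations of a lifetime give an interval of half-width $\sigma\sqrt{2\Lambda/n}$ around their average. Here $\sigma$ is the noise scale and $\Lambda$ is the logarithmic confidence parameter. Intervals are intersected within a lifetime. Let $\mathcal G$ be the event that they all contain the true means. As in Sun et al., the residual-load theorem is a pathwise statement on $\mathcal G$.

An oracle examines the intervals and may certify a matching. It has *resolution radius* $\rho_h>0$ if it certifies whenever all intervals contain the epoch-$h$ means and have width at most $\rho_h$.

We quote two classical results.

**Edge coloring (König, 1916).** A bipartite multigraph of maximum degree $L$ splits into $L$ matchings. Thus an integer demand $x$ can be issued in $\mathsf L(x)$ rounds.

**Concentration (Hoeffding, 1963, Theorem 1).** Let $\operatorname{kl}$ denote Bernoulli relative entropy, and let $\hat p_n$ be the average of $n$ independent Bernoulli$(q)$ variables. For $q\le x\le1$,

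$$\mathbb P(\hat p_n\ge x)\le e^{-n\operatorname{kl}(x,q)}\le e^{-2n(x-q)^2}.\tag{1}$$

The same bounds hold for $\mathbb P(\hat p_n\le x)$ when $0\le x\le q$.

## 5 Residual repair

**The sampling plan.** Put $z_{-1}=0$ and $z_s=2^s$ for $s\ge0$. Residual-load repair (RLR) starts with $m_e$ valid observations on each edge $e$ and nothing pending. Phase $s$ raises every count to at least $z_s$, so its demand is

$$x_s(e)=[z_s-m_e]_+-[z_{s-1}-m_e]_+ .$$

RLR issues this demand in $\mathsf L(x_s)$ rounds, waits for the reports, and stops if the oracle certifies. The monitored version, RLR-P, keeps this plan and these queries but also queries the oracle within phases. If an extra query succeeds, it cancels the unissued rounds and waits for its outstanding reports.

**Load, waiting and lifetimes.** Let $b_h$ be the least power of two that is at least $\max\{1,8\sigma^2\Lambda/\rho_h^2\}$. Let $D_h(e)=[b_h-m_e]_+$, using the counts inherited by repair $h$. For $b=2^J$, put

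$$c_b=\frac1b+\sum_{k=1}^J\frac1{2^k-1}.$$

**Theorem 1 (Residual load; Sun et al., Theorem 3).** *On $\mathcal G$, RLR and RLR-P satisfy the following.*

*(a) An uninterrupted repair has*

$$\tau_h^{\rm cert}\le\tau_h^{\rm ready}\le\min\{c_{b_h}\mathsf L(D_h),\,b_h\Delta_E\}+d(1+\log_2b_h).$$

*(b) Suppose a nonempty phase issues for $Q$ rounds. Let its observation $(e,k)$ have issue round $u_{e,k}$ and delay $d_{e,k}$, and put $l_e=\max_ku_{e,k}$. With maxima over what was issued, the subsequent wait is*

$$\Big[\max_{e,k}(u_{e,k}+d_{e,k})-Q\Big]_+\le\max_e[d_e-(Q-l_e)]_+\le\max_ed_e .$$

*(c) Suppose each nonfinal repair is ready before the next announcement. Let lifetime $(e,g)$ start with $n^0_{e,g}$ observations, and let $b^{\max}_{e,g}$ be the largest $b_h$ among repairs meeting it. Then it receives at most $[b^{\max}_{e,g}-n^0_{e,g}]_+$ new observations, and the sum of these bounds controls the total.*

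*Moreover, $c_b<1.607$, and for each $b=2^J$ some graph and history satisfy $\sum_{s=0}^J\mathsf L(x_s)=c_b\mathsf L([b-m]_+)>0$.*

The proof is in Appendix A.

### 5.1 Priority-star markets with unknown gaps

There are $M$ requesters, called candidates, divided into disjoint groups $I_j$. Each group competes for one shared provider $j$. Every candidate $i$ also has a private provider of known utility $\theta\in(0,1)$. Its rewards $Y_{i,1},Y_{i,2},\ldots$ from the shared provider are Bernoulli with unknown mean $p_i\ne\theta$. All these rewards are independent.

Call $i$ *positive* if $p_i>\theta$. Let $\mathcal B_j$ consist of the members of $I_j$ that no positive candidate precedes in priority.

Put $\ell=\log(1/\delta)$. The first $m_i=m_i(\delta)$ rewards of candidate $i$ are known initially, and nothing is pending. The sizes $m_i$ are deterministic, do not depend on $p$, and satisfy $m_i/\ell\to c_i$. The conditional law of reporting, given the issued rewards and the past, does not depend on $p$. The delay bound satisfies $d=d(\delta)=o(\ell)$. A procedure is *uniformly $\delta$-correct* if, for every $p$ in the class, it outputs a wrong matching with probability at most $\delta$.

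**Priority-Search.** Let $\hat p_{i,n}$ be the average of $Y_{i,1},\ldots,Y_{i,n}$, and define

$$Z_{i,n}=n\operatorname{kl}(\hat p_{i,n},\theta),\qquad T_i=\inf\{n\ge1:Z_{i,n}\ge\ell+\log(2Mn^2)\}.\tag{2}$$

Groups run in parallel, each testing its candidates in priority order. A test scans the history and then samples once per round, inspecting every fully reported prefix. On reaching prefix $T_i$, it declares the sign of $\hat p_{i,T_i}-\theta$. A group stops at its first positive declaration, and that candidate receives the shared provider. If there is none, the provider stays unmatched. Everyone else receives their private provider.

**Theorem 2 (Priority-star information load; Sun et al., Theorem 4).** *Fix the graph and $p$. Write $\tau_\delta=\tau^{\rm cert}$, $k_i=\operatorname{kl}(p_i,\theta)$ and*

$$L_\star=\max_j\sum_{i\in\mathcal B_j}\big[k_i^{-1}-c_i\big]_+ .$$

*Every uniformly $\delta$-correct procedure satisfies*

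$$\liminf_{\delta\downarrow0}\mathbb E_p\tau_\delta/\ell\ge L_\star .$$

*Priority-Search is uniformly $\delta$-correct, stops almost surely, and satisfies $\mathbb E_p\tau_\delta/\ell\to L_\star$. This includes the case $L_\star=0$.*

The proof is in Appendix B. Since $\tau^{\rm cert}\le\tau^{\rm ready}\le\tau^{\rm cert}+d$, the readiness time of Priority-Search has the same limit.

## 6 Comparison of the proofs

| Step | Sun et al. (Appendices A.4 and C) | This paper |
|---|---|---|
| Necessary samples | Chain rule and data processing for an augmented, stopped transcript | The finite sum (6) |
| Length of one test | Strong law, two-sided almost-sure limit, tail bound, second moment, uniform integrability | Lemma 1 and the count (9) |
| Runs with a wrong sign | Second moments and Cauchy–Schwarz | $\delta$ times a deterministic number |
| Histories and maximum over groups | $L^1$ convergence through Lipschitz maps | Deterministic quotas in (10) |
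| Dyadic load | First phase, three cases, separate bound for $b\Delta_E$ | The chord inequality (3) |

The new lower bound also gives more information. By (8), every uniformly $\delta$-correct procedure has $\mathbb P_p(\tau_\delta\le t\ell)\to0$ for each $t<L_\star$. The bound therefore holds for almost all runs in the limit, as well as in expectation.

## 7 Limitations

The saving is substantial for Theorem 2 and modest for Theorem 1, whose original proof is already short. Theorem 2 remains pointwise in a fixed graph and a fixed $p$. We neither use nor reprove the confidence-coverage and monitor-coupling theorems of Sun et al.

## 8 Conclusion

The priority-star constant follows from counting the sample sizes at which one statistic leaves a narrow cone. The upper edge of the cone prevents any correct procedure from stopping early, and the lower edge forces Priority-Search to stop on time. The dyadic coefficient follows from convexity.

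## References

- S. Agrawal, S. Juneja, K. Shanmugam and A. S. Suggala. Optimal best-arm identification in bandits with access to offline data. arXiv:2306.09048, 2023.
- O. Cappé, A. Garivier, O.-A. Maillard, R. Munos and G. Stoltz. Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Ann. Statist.* 41:1516–1541, 2013.
- R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.
- G. Fellouris and A. G. Tartakovsky. Multichannel sequential detection, Part I: Non-i.i.d. data. arXiv:1601.03379, 2016.
- D. Gale and L. S. Shapley. College admissions and the stability of marriage. *Amer. Math. Monthly* 69:9–15, 1962.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30, 1963.
- P. L. Hsu and H. Robbins. Complete convergence and the law of large numbers. *Proc. Natl. Acad. Sci. USA* 33:25–31, 1947.
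- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *J. Mach. Learn. Res.* 17, 2016.
- D. König. Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. *Math. Ann.* 77:453–465, 1916.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6:4–22, 1985.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- H. Sun, J. Mao, W. Jiang, M. Xiao and S. Liu. DataCupid: Stable matching repair for training data acquisition with delayed feedback. arXiv:2610.12960, 2026.
- Y. Xing and G. Fellouris. Asymptotically optimal sequential multiple testing with asynchronous decisions. arXiv:2304.09923, 2023.

## Appendix A. Proof of Theorem 1

**Load.** Write $b=b_h=2^J$, $D=D_h$ and $w_s=z_s-z_{s-1}$. The function $\phi(z)=[z-m_e]_+$ is convex, nonnegative and 1-Lipschitz. Comparing its chords from $z_{s-1}$ to $z_s$ and from $z_{s-1}$ to $b$ gives, for $0\le s\le J$,

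$$\frac{x_s(e)}{w_s}\le\frac{\phi(b)-\phi(z_{s-1})}{b-z_{s-1}}\le\min\Big\{\frac{D(e)}{b-z_{s-1}},\,1\Big\}.\tag{3}$$

Multiply by $w_s$, apply $\mathsf L$ and sum over $s$. Since $\sum_sw_s/(b-z_{s-1})=c_b$ and $\sum_sw_s=b$,

$$\sum_{s=0}^J\mathsf L(x_s)\le\min\{c_b\mathsf L(D),\,b\Delta_E\}.$$

After phase $J$, every interval has width at most $2\sigma\sqrt{2\Lambda/b}\le\rho_h$. On $\mathcal G$, neither algorithm goes beyond that phase. Each of the at most $J+1$ phases waits at most $d$ rounds, even if it is cut short. This proves (a).

**Waiting and lifetimes.** The last report of a phase arrives at $\max_{e,k}(u_{e,k}+d_{e,k})$, and issuing ends at $Q$. Together with $u_{e,k}\le l_e\le Q$ and $d_{e,k}\le d_e$, this proves (b).

For (c), number the observations of a lifetime in issue order. None is discarded, and repair $h$ issues none numbered above $b_h$. The new observations therefore have distinct numbers in $(n^0_{e,g},b^{\max}_{e,g}]$.

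**Sharpness.** For each $s=0,\ldots,J$, take a separate star with one requester and $b!/(b-z_{s-1})$ providers. Give each of its edges history $z_{s-1}$. Then $\mathsf L(D)=b!$, and phase $s$ places load $b!\,w_s/(b-z_{s-1})$ on the center of star $s$. These loads sum to $c_b\,b!$, so equality holds.

Finally, $1/b=\sum_{k>J}2^{-k}$, and $2^k-1\ge63\cdot2^{k-6}$ for $k\ge6$. Hence

$$c_b<\sum_{k\ge1}\frac1{2^k-1}\le1+\frac13+\frac17+\frac1{15}+\frac1{31}+\frac2{63}<1.607.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 2

### B.1 Market structure

In a stable matching, only a positive candidate can hold a shared provider, since any other would prefer its private provider. The first positive candidate of a group must hold it, since otherwise the two form a blocking pair. Everyone else takes their private provider. This matching is stable, so it is the target.

In particular, $i\in\mathcal B_j$ receives $j$ exactly when $p_i>\theta$. Moving that one mean across $\theta$ changes the target.

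### B.2 Typical sample sizes

Fix $\gamma>1$, and note that $0<k_i<\infty$. Call a pair $(i,n)$ with $n\ge1$ *typical* if

$$\frac{k_in}{\gamma}+\log(2Mn^2)\le Z_{i,n}\le\gamma k_in.\tag{4}$$

Let $G_i$ count the $n$ for which $(i,n)$ is atypical, and put $G=\sum_iG_i$. These definitions do not involve $\delta$.

**Lemma 1.** $\mathbb E_pG=\sum_{i,n}\mathbb P_p\big((i,n)\text{ is atypical}\big)<\infty$.

*Proof.* The function $\operatorname{kl}(\cdot,\theta)$ is continuous on $[0,1]$, and $\log(2Mn^2)/n\to0$. So there is $\eta>0$ such that, for all large $n$, (4) holds whenever $|\hat p_{i,n}-p_i|\le\eta$. By (1), the terms of the series are eventually at most $2e^{-2\eta^2n}$. $\square$

We compare $\tau_\delta$ with the deterministic load

$$F_\delta(t)=\max_j\sum_{i\in\mathcal B_j}\Big[\frac{t\ell}{k_i}-m_i\Big]_+,\qquad\text{for which}\qquad\lim_{t\to1}\lim_{\delta\downarrow0}\frac{F_\delta(t)}{\ell}=L_\star.\tag{5}$$

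### B.3 Lower bound

Consider any uniformly $\delta$-correct procedure, and let $N_i$ count the new observations it issues on candidate $i$. The random choices of the procedure and of the reporting channel have conditional laws that do not involve $p$. We may therefore generate them from a sequence $U$ of independent uniform variables, independent of the rewards. The run is then a fixed function of $U$ and the table $(Y_{i,n})$. It reads an entry only when that entry is historical or has been issued.

Fix $i\in\mathcal B_j$ and put $n=\lfloor\ell/(\gamma^2k_i)\rfloor$, with $\delta$ small enough that $n\ge1$. Let

$$A_i=\{\text{the procedure stops, outputs the target of }p,\text{ and has }m_i+N_i\le n\}.$$

This event can be decided by simulating the run and aborting if it needs $Y_{i,n+1}$. For $y\in\{0,1\}^n$, let $a(y)$ be its probability over $U$ and the other rows when row $i$ begins with $y$. Let $f_q(y)$ be the probability of $y$ under independent Bernoulli$(q)$ draws. If $p_i$ alone is replaced by $q$, the probability of $A_i$ is the polynomial

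$$P(q)=\sum_{y\in\{0,1\}^n}a(y)f_q(y).\tag{6}$$

For $q$ on the opposite side of $\theta$ from $p_i$, the output on $A_i$ is wrong by B.1. Thus $P(q)\le\delta$ there, and $P(\theta)\le\delta$ by continuity.

The sample average maximizes the Bernoulli likelihood. So for every $y$ that makes $(i,n)$ typical,

$$f_{p_i}(y)\le f_{\hat p_{i,n}}(y)=e^{Z_{i,n}}f_\theta(y)\le e^{\gamma k_in}f_\theta(y)\le\delta^{-1/\gamma}f_\theta(y).$$

Splitting (6) into typical and atypical words gives

$$\mathbb P_p(A_i)=P(p_i)\le\delta^{1-1/\gamma}+\mathbb P_p\big((i,n)\text{ is atypical}\big).\tag{7}$$

As $\delta\downarrow0$ we have $n\to\infty$, so the right side tends to zero by Lemma 1.

Suppose the procedure stops correctly and no $A_i$ occurs. Then $N_i\ge[\ell/(\gamma^2k_i)-m_i]_+$ for every $j$ and every $i\in\mathcal B_j$. Provider $j$ serves one candidate per round, so $\tau_\delta\ge\sum_{i\in\mathcal B_j}N_i$. Consequently

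$$\mathbb P_p\big(\tau_\delta<F_\delta(\gamma^{-2})\big)\le\delta+\sum_j\sum_{i\in\mathcal B_j}\mathbb P_p(A_i)\longrightarrow0.\tag{8}$$

Hence $\mathbb E_p\tau_\delta\ge(1-o(1))F_\delta(\gamma^{-2})$. Divide by $\ell$, let $\delta\downarrow0$, and then let $\gamma\downarrow1$. By (5), this proves the lower bound.

### B.4 Correctness of Priority-Search

Let $W$ be the event that some pair $(i,n)$ meets the threshold in (2) with $\hat p_{i,n}$ on the wrong side of $\theta$. Fix $(i,n)$ with $p_i<\theta$; the other case is symmetric. If any sample average above $\theta$ meets the threshold, let $x$ be the least one. Since $p_i<\theta<x$, inequality (1) bounds the contribution of this pair by

$$e^{-n\operatorname{kl}(x,p_i)}\le e^{-n\operatorname{kl}(x,\theta)}\le\frac{\delta}{2Mn^2}.$$

Summing over all pairs gives $\mathbb P_p(W)\le\pi^2\delta/12<\delta$. Outside $W$, every declared sign is right. Group $j$ then tests only members of $\mathcal B_j$, and the output is correct.

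### B.5 Upper bound

Every $n$ with $1\le n<T_i$ has $Z_{i,n}<\ell+\log(2Mn^2)$. By (4), either $n<\gamma\ell/k_i$ or $(i,n)$ is atypical. Counting these $n$ gives, on every path,

$$T_i\le\frac{\gamma\ell}{k_i}+G_i+1.\tag{9}$$

Once candidate $i$ becomes active, its first $T_i$ rewards are all available within $[T_i-m_i]_++d$ rounds. By (9), its test lasts at most

$$[\gamma\ell/k_i-m_i]_++G_i+1+d$$

rounds. The next test starts at once, because pending observations use no capacity.

Sum within each group and take the maximum over groups. Outside $W$, only members of the sets $\mathcal B_j$ are tested. On $W$, each candidate is still tested at most once. Therefore

$$\tau_\delta\le F_\delta(\gamma)+\mathbf 1_W\sum_i\frac{\gamma\ell}{k_i}+G+M(d+1).\tag{10}$$

By Lemma 1, Priority-Search stops almost surely. Taking expectations in (10),

$$\frac{\mathbb E_p\tau_\delta}{\ell}\le\frac{F_\delta(\gamma)}{\ell}+\delta\sum_i\frac{\gamma}{k_i}+\frac{\mathbb E_pG+M(d+1)}{\ell}.$$

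The last two terms vanish as $\delta\downarrow0$, since $\mathbb E_pG$ is a finite constant and $d=o(\ell)$. Letting $\gamma\downarrow1$ and using (5) gives $\limsup_{\delta\downarrow0}\mathbb E_p\tau_\delta/\ell\le L_\star$. By B.4, the lower bound applies to Priority-Search, so the limit equals $L_\star$. $\blacksquare$
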